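# Near-Optimal Learning of Bayes–Nash Equilibria in Multi-Item Auctions from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples of a prior are needed to learn a Bayes–Nash equilibrium when bidders have independent but otherwise arbitrary valuations over bundles of items. We show that, against a fixed reference profile, a deviator who sees a few sampled outcomes does almost as well as one who knows their distribution. This yields a class of strategies whose complexity does not depend on the type space. For simultaneous first-price auctions with $M$ items and discrete bids, $\tilde O(M^2/\varepsilon^4)$ samples suffice to learn an $\varepsilon$-equilibrium under every reserve-price rule at once. The number of bidders and the bid increment enter only through logarithms. We prove a lower bound for this task that matches up to logarithmic factors, already for two bidders. The upper bound answers a question of Fu and Lin, and it extends to a polynomial bound for all finite-action games with independent private values.

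## 1 Introduction

Many markets sell several items through simple auctions in which truthful bidding is not optimal. The standard example runs a separate first-price auction for each item (Hassidim et al., 2011; Syrgkanis and Tardos, 2013). Behavior in such a market is predicted by a Bayes–Nash equilibrium, which depends on the prior over valuations. A platform that advises bidders or compares reserve prices usually knows this prior only through samples.

For a single item and $m$ bidders, Fu and Lin (2020) showed that $\tilde O(m/\varepsilon^2)$ samples suffice to learn utilities and equilibria. Their argument restricts attention to monotone strategies, which lose no utility and form a class of small pseudo-dimension. They left the multi-parameter case open. Fu and Lin (2025) ask specifically whether some other lossless restriction on strategies gives such results for multi-item auctions, and name simultaneous first-price auctions as the example.

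The obstacle is the size of the type space. With $N$ types per bidder, the prior can be learned from $O(mN/\varepsilon^2)$ samples (Guo et al., 2021). To our knowledge this is the best earlier bound that applies to these auctions in general. After values are rounded, $N$ is exponential in $M$ for unit-demand bidders and doubly exponential for arbitrary valuations.

Our view of the deviator is loosely inspired by the analysis of offline public–private games by Liu et al. (2026). They separate two effects of information: it moves the equilibrium, and it enlarges the set of deviations. When the reference policy is held fixed, the second effect on coverage disappears. For their integrated criterion, the reason is a factorization that holds when players act independently. We make an analogous comparison for payoffs. At a fixed reference profile, a deviator needs only a short sample of outcomes, and by independence the same sampling distribution serves every player and type. We then restore the equilibrium by a fixed-point argument, and control its statistical error by a unilateral coverage bound. The paper makes three contributions.

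- **A Lossless Class for Arbitrary Valuations:** Best responses to sampled outcomes are nearly optimal for every type. Their utilities can be estimated uniformly, and in auctions the cost is logarithmic in the number of bidders.
- **Equilibrium Learning without Type-Space Dependence:** The algorithm `SRE` learns $\varepsilon$-equilibria of simultaneous first-price auctions, under all reserve rules, from $\tilde O(M^2/\varepsilon^4)$ samples. For general games with $A$ actions per player it needs $\mathrm{poly}(m,\log A,1/\varepsilon)$ samples.
- **A Matching Lower Bound:** Any learner with the same guarantee needs $\Omega\big(M^2/(\varepsilon^4\log(1/\varepsilon))\big)$ samples, even for two bidders with XOS valuations.

## 2 Preliminaries

We consider a game with $m\ge2$ players. Player $i$ has a private type $x_i$ in a measurable space $\mathcal X_i$ and an action set $\mathcal A_i$ of size at most $A$, where $A\ge 2$. Types are drawn from an unknown product prior $\rho=\rho_1\times\dots\times\rho_m$. Chance independently draws a hidden move $r$ from a finite set $\mathcal R$. At the action profile $a$, player $i$ receives $u_i(x_i,a,r)\in[-1,1]$, where $u_i$ is known and measurable.

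### 2.1 Public Contexts and Private Types

The distribution $c\in\Delta(\mathcal R)$ of the chance move is announced to all players. We call it the **public context**. A policy $\pi_i(\cdot\mid c,x_i)$ maps the context and the player's own type to a distribution over actions.

Given marginal action distributions $p=(p_1,\dots,p_m)$, the interim payoff of action $\alpha$ is
$$Q_i(x_i,\alpha;c,p)=\mathbb E\big[u_i(x_i,(\alpha,a_{-i}),r)\big],$$
where $r\sim c$ and the $a_j\sim p_j$ are independent.

### 2.2 Simultaneous First-Price Auctions

There are $M$ items, and a type is any valuation $x_i:2^{[M]}\to[0,1]$. On each item a bidder either abstains or bids a nonnegative multiple of $1/K$. Her bids total at most $1$, so $A\le(K+2)^M$.

The chance move assigns each item a reserve in $\{0,1/K,\dots,1,\infty\}$. A context is therefore a possibly randomized **reserve rule**, and the auction without reserves is one such context. A bid is *eligible* if it meets the reserve. Each item goes to the highest eligible bid, with ties broken toward the lower index. A bidder's payoff is her value for the set she wins minus her winning bids.

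The cap on total bids only normalizes payoffs. If each item bid may be as large as $1$, our upper bounds hold with $\varepsilon$ replaced by $\varepsilon/M$. A valuation is *XOS* if it is a maximum of nonnegative additive functions, called clauses.

### 2.3 Sampled Data and the Equilibrium Gap

The learner receives $n$ i.i.d. type profiles $x^{(1)},\dots,x^{(n)}\sim\rho$ and returns a policy profile $\pi$. Let $p$ be the action marginals induced by $\pi$ and $\rho$ at context $c$. The **equilibrium gap** of a type is
$$\mathrm{Gap}_i(c,x_i)=\max_\alpha Q_i(x_i,\alpha;c,p)-\mathbb E_{\alpha\sim\pi_i(\cdot\mid c,x_i)}Q_i(x_i,\alpha;c,p).$$

We call $\pi$ an **$(\varepsilon,\zeta)$-equilibrium** if each player has a set of types of probability at least $1-\zeta$ on which $\mathrm{Gap}_i(c,x_i)\le\varepsilon$ for all contexts $c$. No player can then gain more than $\varepsilon+2\zeta$ ex ante. Because the guarantee covers all contexts, it remains valid when the seller chooses her reserve rule using the same data.

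## 3 Deviator Information and Coverage Analysis

This section constructs the lossless class. We first describe what a deviator needs to know about one outcome. We then show that a few outcomes suffice, and that the resulting utilities can be estimated uniformly.

### 3.1 Outcome Summaries

**Assumption 3.1 (Summaries and Pivotal Players).** There are a map $s(a,r)$ onto a finite set $\mathcal S$, default actions $\perp_j\in\mathcal A_j$, and an integer $P\ge1$ with the following properties for every player $i$ and type $x_i$.

1. Suppose the action of $i$, or the actions of $i$ and one rival, are replaced by given actions. The resulting payoff of $i$ depends on the original $(a,r)$ only through $s(a,r)$.
2. At every $(a,r)$, there are at most $P$ rivals $j$ such that replacing $a_j$ by $\perp_j$ changes the payoff of $i$.

We write $D=\log|\mathcal S|$. Every game satisfies the assumption with the identity map, which gives
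$$D\le m\log A+\log|\mathcal R|,\qquad P=m. \tag{1}$$

In the auction, let $s$ record each item's reserve and its three leading bids, together with their bidders. Let $\perp_j$ be abstention on all items. After two bidders are removed, the leading remaining bid is still recorded. A rival's withdrawal matters to $i$ only if he is her leading rival on some item. Hence
$$D\le4M\log\big(m(K+2)\big),\qquad P=M. \tag{2}$$

### 3.2 Sampled Deviators

Let $u_i(x_i,\alpha;s)$ be the payoff of $i$ when she switches to $\alpha$ at an outcome with summary $s$. For $z=(s_1,\dots,s_k)\in\mathcal S^k$, define
$$\mathrm{BR}_i(x_i;z)=\arg\max_{\alpha}\sum_{l=1}^k u_i(x_i,\alpha;s_l),$$
with ties broken in a fixed order. We compare a deviator who knows the reference distribution of outcomes with one who sees only $k$ draws from it.

**Lemma 3.2 (Near-Equality at a Common Reference).** Let $\mu\in\Delta(\mathcal S)$ and $Q_i^\mu(x_i,\alpha)=\mathbb E_{s\sim\mu}u_i(x_i,\alpha;s)$. For every player $i$ and type $x_i$,
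$$\mathbb E_{z\sim\mu^{\otimes k}}\,Q_i^\mu\big(x_i,\mathrm{BR}_i(x_i;z)\big)\ \ge\ \max_\alpha Q_i^\mu(x_i,\alpha)-\sqrt{\frac{2\log A}{k}}.$$

Appendix A.1 gives the proof. For $\lambda\in\Delta(\mathcal S^k)$, let $\pi^\lambda$ be the **sampled-response profile** in which each player independently draws $z\sim\lambda$ and plays $\mathrm{BR}_i(x_i;z)$.

The lemma says that this class is lossless up to a small error. Given any profile and context, take $\mu$ to be the law of the summary. Then $\pi^{\mu^{\otimes k}}$ gives every type of every player an approximate best response to that profile.

### 3.3 Unilateral Coverage and Utility Estimation

Let $p_j^\lambda$ be the action marginal of player $j$ under $\pi^\lambda$ and $\rho_j$. Let $\hat p_j^\lambda$ be the same marginal when $\rho_j$ is replaced by the empirical distribution of $x_j^{(1)},\dots,x_j^{(n)}$.

**Proposition 3.3 (Uniform Utility Estimation).** Under Assumption 3.1, fix a player $i$, a type $x_i$, an action $\alpha$ and $\eta\in(0,1)$. Let $\iota=(k+4P)D+\log(2/\eta)$. With probability at least $1-\eta$, for all contexts $c$ and all $\lambda\in\Delta(\mathcal S^k)$,
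$$\big|Q_i(x_i,\alpha;c,\hat p^\lambda)-Q_i(x_i,\alpha;c,p^\lambda)\big|\le4\sqrt{\frac{\iota}{n}}+\frac{2\iota}{n}.$$

Appendix A.2 gives the proof. Replacing the marginals one at a time and adding the errors would lose a factor of $m$. We instead move them together along $p^t=(1-t)p^\lambda+t\hat p^\lambda$. The derivative along this path involves only unilateral changes. The profile $p^t$ covers any single player's return to her true marginal with density ratio at most $1/(1-t)$, although the joint ratio can be exponential in $m$. This unilateral ratio is enough to bound the variance of the derivative.

## 4 Equilibrium Learning for General Type Spaces

We now select a reference distribution that the sampled deviators themselves reproduce.

### 4.1 The Empirical Fixed Point

For a context $c$ and $\mu\in\Delta(\mathcal S)$, let $\hat T_c(\mu)$ be the law of $s(a,r)$ when $r\sim c$ and the $a_j\sim\hat p_j^{\mu^{\otimes k}}$ are independent. The map $\hat T_c$ is polynomial in $\mu$, so it has a fixed point by Brouwer's theorem.

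> **Algorithm 1: Sampled-Response Equilibrium (`SRE`)**
>
> **Input:** type profiles $x^{(1)},\dots,x^{(n)}$ and accuracy $\varepsilon$.
>
> 1. Set $k=\lceil8\log A/\varepsilon^2\rceil$.
> 2. Form the empirical type distribution of each player.
> 3. For each context $c$, choose $\mu_c$ with $\hat T_c(\mu_c)=\mu_c$.
>
> **Output:** the policies under which player $i$, at $(c,x_i)$, privately draws $z\sim\mu_c^{\otimes k}$ and plays $\mathrm{BR}_i(x_i;z)$.

The output is defined for types that never occur in the data. Executing it requires no shared randomness.

### 4.2 Sample Complexity Analysis

**Theorem 4.1.** Let $\varepsilon,\delta,\zeta\in(0,1)$. Under Assumption 3.1, suppose that
$$n\ \ge\ \frac{400}{\varepsilon^2}\left[\left(\Big\lceil\frac{8\log A}{\varepsilon^2}\Big\rceil+4P\right)D+\log\frac{2mA}{\delta\zeta}\right].$$
Then `SRE` returns an $(\varepsilon,\zeta)$-equilibrium with probability at least $1-\delta$. If every $\mathcal X_i$ has at most $1/\zeta$ elements, then with the same probability the gap is at most $\varepsilon$ for every type and context.

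**Proof Sketch.** First, the fixed-point condition and Lemma 3.2 give every type a gap of at most $\varepsilon/2$ against the empirical marginals. Second, Proposition 3.3 transfers this to the true marginals. It is uniform over $\lambda$, so the dependence of $\mu_c$ on the data causes no difficulty. Third, Markov's inequality bounds the mass of the types for which the transfer fails. The details are in Appendix A.3.

Substituting (1) and (2) gives the two main cases.

**Corollary 4.2.** In a simultaneous first-price auction with arbitrary valuations, the guarantee of Theorem 4.1 holds with
$$n=O\!\left(\frac{M^2\log(K+2)\,\log\big(m(K+2)\big)}{\varepsilon^4}+\frac{\log(1/(\delta\zeta))}{\varepsilon^2}\right).$$
In any game with independent private values and no chance move, it holds with
$$n=O\!\left(\frac{m\log^2A}{\varepsilon^4}+\frac{m^2\log A+\log(1/(\delta\zeta))}{\varepsilon^2}\right).$$

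In the auction bound, $\zeta$ can be as small as $\exp(-M^2/\varepsilon^2)$ at no cost in order. If valuations have $B$-bit descriptions, an additional $O(B/\varepsilon^2)$ samples cover every valuation. The same summary works for simultaneous second-price and all-pay auctions.

## 5 Minimax Lower Bound

The exponent $4$ arises from two rounds of sampling: the deviator samples outcomes, and the learner samples types. The next result shows that no learner can avoid it, whatever strategies it uses.

**Theorem 5.1.** There is an absolute constant $c_0>0$ with the following property. Let $2^{-c_0M}\le\varepsilon\le c_0$, and let $K$ be a positive multiple of $128\lfloor(M-3)/4\rfloor$. There is a family of product priors over XOS valuations for two bidders such that, for $\zeta\le\varepsilon^2/(16M^2)$, any learner that returns an $(\varepsilon,\zeta)$-equilibrium with probability at least $1/2$ under each of these priors needs
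$$n\ \ge\ \frac{c_0M^2}{\varepsilon^4\log(1/\varepsilon)}.$$

Together with Corollary 4.2, this shows that the minimax sample complexity is $\tilde\Theta(M^2/\varepsilon^4)$ in this range.

**Proof Sketch.** First, we encode $d=\tilde\Omega(M^2/\varepsilon^2)$ bits in a reserve rule. Each bit determines whether certain types of bidder 1 buy a designated item. Second, we show that this behavior holds approximately in every $\varepsilon$-equilibrium. Bidder 2 chooses between that item and a substitute, so his policy must reflect the probability that bidder 1 buys it to within $O(\varepsilon)$. Third, a learner that succeeds for all $2^d$ rules reveals a vector correlated with a hidden $d$-dimensional perturbation of the prior. Finding such a vector takes $\Omega(d/\varepsilon^2)$ samples. Appendix A.4 contains the full argument.

## 6 Related Work

**Learning in Non-Truthful Auctions.** The closest work is that of Fu and Lin (2020, 2025), on Bayes–Nash and correlated equilibria of single-item auctions. We follow their plan of estimating utilities uniformly over a lossless class. Their $\Omega(m/\varepsilon^2)$ lower bound for utility estimation lets each bidder's strategy vary separately. It does not apply to our class, whose profiles are indexed by one common $\lambda$. Balcan et al. (2019) and Pieroth and Sandholm (2024) use samples to verify a given profile, including in multi-item auctions. Hartline and Taggart (2019) design non-truthful mechanisms from bid data. For revenue maximization with values correlated across items, Dughmi et al. (2014) show that exponentially many samples can be necessary.

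**Information and Coverage in Offline Games.** Cui and Du (2022) introduced unilateral coverage for offline zero-sum games. Liu et al. (2026) extended it to private information and introduced the comparison of deviators at a common reference policy. These ideas have loose analogues in Lemma 3.2 and Proposition 3.3. Those papers learn unknown zero-sum payoffs from logged play, with bounds that depend on the state space or on a model class. We do not invoke their theorems.

**Sampling Arguments and Product Distributions.** Equilibria in which players respond to a finite sample are due to Osborne and Rubinstein (2003); see also Salant and Cherry (2020). `SRE` selects such an equilibrium of the empirical game. The estimate in Lemma 3.2 is the standard sparsification argument of Althöfer (1994) and Lipton et al. (2003), and Schapire et al. (1998) used sparsification to prove generalization. Cai and Daskalakis (2017), Guo et al. (2021) and Holzman et al. (2026) study uniform estimation under product distributions. Our lower bound uses a random access code (Ambainis et al., 2002). It also borrows from hardness proofs for games the device of spreading a long string over the support of a distribution (Aaronson et al., 2014; Rubinstein, 2016).

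## 7 Conclusion

Bayes–Nash equilibria of multi-item auctions with independent bidders can be learned from polynomially many samples, with no structural assumption on the valuations. For simultaneous first-price auctions with discrete bids, learning an equilibrium under every reserve rule takes $\tilde\Theta(M^2/\varepsilon^4)$ samples.

The lower bound uses both the uniformity over reserve rules and the type-by-type guarantee. For one rule fixed in advance, or for an ex ante guarantee, our upper bound applies but we do not know whether it is tight. The results are statistical, and we give no efficient method for computing the fixed point. Correlation across bidders is also outside their scope.

## A Proofs

### A.1 Proof of Lemma 3.2

Write $Q(\alpha)=Q_i^\mu(x_i,\alpha)$, and let $Q_z(\alpha)$ be the average payoff of $\alpha$ on the sample $z$. Let $\alpha^\star$ maximize $Q$, and let $\alpha_z=\mathrm{BR}_i(x_i;z)$. Then
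$$Q(\alpha^\star)=\mathbb E\,Q_z(\alpha^\star)\le\mathbb E\,Q_z(\alpha_z)\le\mathbb E\,Q(\alpha_z)+\mathbb E\max_\alpha\big(Q_z(\alpha)-Q(\alpha)\big).$$
By Hoeffding's lemma, each $Q_z(\alpha)-Q(\alpha)$ is centered and sub-Gaussian with variance proxy $1/k$. The expected maximum of at most $A$ such variables is at most $\sqrt{2\log A/k}$. ∎

### A.2 Proof of Proposition 3.3

Write $f(a_{-i},r)=u_i(x_i,(\alpha,a_{-i}),r)$. Let $f_{j\to\beta}$ denote $f$ with $a_j$ replaced by $\beta$. All sums over $j$ exclude $i$.

**Step 1: A finite family of statistics.** For $s\in\mathcal S$ and $\beta\in\mathcal A_j$, define
$$g_j^s(\beta)=f_{j\to\beta}(a_{-i},r)-f_{j\to\perp_j}(a_{-i},r),$$
where $(a,r)$ is any outcome with summary $s$. This is well defined by Assumption 3.1(1). The range of $g_j^s$ lies in an interval of length $2$.

For $y\in\mathcal S^{4P}$, let $g_j^y$ be the average of $g_j^s$ over the entries $s$ of $y$. For $z\in\mathcal S^k$, let $p_j^z$ and $\hat p_j^z$ be the true and empirical laws of $\mathrm{BR}_j(x_j;z)$. Set
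$$Z(z,y)=\sum_j\langle\hat p_j^z-p_j^z,\,g_j^y\rangle,\qquad V(z,y)=\sum_j\mathrm{Var}_{p_j^z}(g_j^y).$$

Since $\rho$ is a product, $Z(z,y)$ is a sum of $n(m-1)$ independent centered variables. Each is bounded by $2/n$ in absolute value, and their total variance is $V(z,y)/n$. Apply Bernstein's inequality and take a union bound over the $e^{(k+4P)D}$ pairs $(z,y)$. With probability at least $1-\eta$,
$$|Z(z,y)|\le\sqrt{\frac{2V(z,y)\,\iota}{n}}+\frac{2\iota}{n}\qquad\text{for all }z,y. \tag{3}$$
The rest of the proof is deterministic given (3).

**Step 2: Interpolation.** Fix $c$ and $\lambda$. Let $p_j^t=(1-t)p_j^\lambda+t\hat p_j^\lambda$ for $t\in[0,1]$. Write $\mathbb E_t$ for expectation over independent $a_j\sim p_j^t$ and $r\sim c$, and put $\Psi(t)=\mathbb E_tf$. We must bound $|\Psi(1)-\Psi(0)|$.

Let $\mu_t$ be the law of $s((\alpha,a_{-i}),r)$ at time $t$, and let
$$\bar g_j(\beta)=\mathbb E_{s\sim\mu_t}g_j^s(\beta)=\mathbb E_tf_{j\to\beta}-\mathbb E_tf_{j\to\perp_j}.$$
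The expectation of $f$ is multilinear in the marginals, and $\hat p_j^\lambda-p_j^\lambda$ annihilates constants. Therefore
$$\Psi'(t)=\sum_j\langle\hat p_j^\lambda-p_j^\lambda,\bar g_j\rangle=\mathbb E_{z\sim\lambda}\,\mathbb E_{y\sim\mu_t^{\otimes4P}}\,Z(z,y). \tag{4}$$

**Step 3: Unilateral coverage.** For $t<1$ we have $p_j^\lambda\le p_j^t/(1-t)$ pointwise. The law of total variance and the identity $\mathrm{Var}_p(g)=\min_b\mathbb E_p(g-b)^2$ give
$$\mathbb E_{z\sim\lambda}V(z,y)\le\sum_j\mathrm{Var}_{p_j^\lambda}(g_j^y)\le\frac1{1-t}\sum_j\mathrm{Var}_{p_j^t}(g_j^y).$$
Variance is a positive semidefinite quadratic form, and $g_j^y$ averages $4P$ independent copies of $g_j^s$. Hence
$$\mathbb E_y\mathrm{Var}_{p_j^t}(g_j^y)\le\mathrm{Var}_{p_j^t}(\bar g_j)+\frac1{4P}\,\mathbb E_{s\sim\mu_t}\mathbb E_{\beta\sim p_j^t}\,g_j^s(\beta)^2 .$$

We sum each term over $j$. After centering, the variables $\bar g_j(a_j)$ are the projections of $f-\mathbb E_tf$ onto mutually orthogonal subspaces. Bessel's inequality gives
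$$\sum_j\mathrm{Var}_{p_j^t}(\bar g_j)\le\mathrm{Var}_t(f)\le1.$$
For the second term, replacing $a_j$ by an independent $\beta\sim p_j^t$ preserves the joint law. By Assumption 3.1(2),
$$\sum_j\mathbb E_s\mathbb E_\beta\,g_j^s(\beta)^2=\mathbb E_t\sum_j\big(f-f_{j\to\perp_j}\big)^2\le4P.$$
It follows that $\mathbb E_{z,y}V(z,y)\le2/(1-t)$.

**Step 4: Integration.** By (3), (4) and Jensen's inequality,
$$|\Psi'(t)|\le2\sqrt{\frac{\iota}{n(1-t)}}+\frac{2\iota}{n}.$$
Since $\int_0^1(1-t)^{-1/2}\,dt=2$, integrating proves the claim. ∎

### A.3 Proof of Theorem 4.1

Apply Proposition 3.3 with $\eta=\delta\zeta/(mA)$. The hypothesis of the theorem reads $n\ge400\iota/\varepsilon^2$, so the error bound is at most $\varepsilon/5+\varepsilon^2/200\le\varepsilon/4$.

Call a type $x_i$ *exceptional* if (3) fails for $(i,x_i,\alpha)$ for some action $\alpha$. This condition involves finitely many inequalities, so it is jointly measurable in the type and the data. Each fixed type is exceptional with probability at most $\delta\zeta/m$.

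By Fubini's theorem and Markov's inequality, the exceptional types of player $i$ have $\rho_i$-mass above $\zeta$ with probability at most $\delta/m$. A union bound covers all players. If each player has at most $1/\zeta$ types, a union bound over types shows that none is exceptional, with probability at least $1-\delta$.

Now fix a context $c$ and put $\lambda=\mu_c^{\otimes k}$. The fixed-point equation gives $Q_i^{\mu_c}(x_i,\alpha)=Q_i(x_i,\alpha;c,\hat p^\lambda)$. By Lemma 3.2 and the choice of $k$, every type is within $\varepsilon/2$ of its best payoff against $\hat p^\lambda$. For a type that is not exceptional, passing to $p^\lambda$ changes the payoff of each action by at most $\varepsilon/4$. Its gap is therefore at most $\varepsilon$. ∎

### A.4 Proof of Theorem 5.1

We first fix a large absolute constant $\Gamma$, and then take $c_0$ small in terms of $\Gamma$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and do not depend on $\Gamma$.

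#### A.4.1 The construction

**Parameters.** Let $\gamma$ be the power of two in $[\Gamma\varepsilon,2\Gamma\varepsilon)$, and set
$$q=\Big\lfloor\frac{M-3}4\Big\rfloor,\quad L=\Big\lfloor\frac q8\Big\rfloor,\quad b=\gamma^{-2},\quad G=\Big\lfloor\frac{L-\log_2q}{\log_2(2b)}\Big\rfloor,\quad J=Gb,\quad d=JL.$$
For small $c_0$, the assumed range of $\varepsilon$ forces $M$ to be large. We then have $\gamma\le1/2$, $L-\log_2q\ge M/64$, and $\log_2(2b)\le3\log_2(1/\varepsilon)\le3c_0M$. Thus $G\ge1$ and
$$8\Gamma^2\le d\le\frac{M^2}{\varepsilon^2},\qquad d=\Omega\Big(\frac{M^2}{\Gamma^2\varepsilon^2\log(1/\varepsilon)}\Big). \tag{5}$$
The two price units are $\kappa=1/(8q)$ and $h=1/128$. Both are multiples of $1/K$.

**Two codes.** A Hamming ball of radius $q/4$ contains at most an $e^{-q/8}$ fraction of $\{\pm1\}^q$. Greedy selection therefore gives an injection $\mathrm{enc}:\{\pm1\}^L\to\{\pm1\}^q$ whose image $\mathcal W$ has pairwise distances at least $q/4$.

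Let $\Phi\subseteq\{\pm1\}^J$ consist of all concatenations of $G$ signed rows of a $b\times b$ Hadamard matrix. For every $y\in\{\pm1\}^J$, some distribution on $\Phi$ has mean $\gamma y$. Indeed, each block of $\gamma y$ has Euclidean norm $1$. Its coefficients in the basis of Hadamard rows have Euclidean norm $b^{-1/2}$, and hence $\ell_1$ norm at most $1$. So each block is a mixture of signed rows, and the blocks can be drawn independently.

Since $q|\Phi|=q(2b)^G\le2^L$, we can fix a surjection $w\mapsto(\nu(w),\phi^w)$ from $\mathcal W$ onto $[q]\times\Phi$. For $j\in[J]$ and $w,v\in\mathcal W$, define
$$\chi_j(w,v)=h\,v_{\nu(w)}\,\phi^w_j\in\{\pm h\}.$$

**Items.** There are $2q$ *signal items* and $2q$ *code items*, each group indexed by $[q]\times\{\pm1\}$. For $w\in\mathcal W$, let $T(w)$ be the set of signal items $\{(\nu,w_\nu):\nu\in[q]\}$, and let $T'(w)$ be the corresponding set of code items. There are also two *flags* $f_+$ and $f_-$, and a *substitute* $o$. Any remaining items have infinite reserve.

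**Valuations.** Each bidder is *null*, meaning that the valuation is zero, with probability $1/2$.

The other types of bidder 1 are the triples $t=(j,\ell,\sigma)\in[J]\times[L]\times\{\pm1\}$. For $v=\mathrm{enc}(y)$, put $\mathrm{sgn}_t(v)=\sigma y_\ell$. Type $t$ has one clause for each $(w,v)\in\mathcal W^2$. This clause gives weight $2\kappa$ to each item of $T(w)\cup T'(v)$, weight $\frac14+\chi_j(w,v)$ to the flag $f_{\mathrm{sgn}_t(v)}$, and weight zero to all other items. Every value is at most $3/4+h<1$.

The other types of bidder 2 are numbers $\tau$, distributed uniformly on $\{2h,2h+\varepsilon,\dots\}\cap[2h,4h]$. Type $\tau$ has value $\tau$ for any set containing $f_+$ or $o$, and value zero otherwise.

**Priors.** For $\theta\in\{\pm1\}^{J\times L}$, the prior $\rho_\theta$ gives type $(j,\ell,\sigma)$ probability
$$\frac{1+\gamma\sigma\theta_{j\ell}}{4d}.$$
The same formula with $\theta=0$ defines $\rho_0$. Every type has probability at least $\varepsilon^2/(8M^2)>\zeta$. An $(\varepsilon,\zeta)$-equilibrium therefore has gap at most $\varepsilon$ at all of these types.

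**Reserve rules.** Let $v^j=\mathrm{enc}(\theta_{j1},\dots,\theta_{jL})$. The context $c_\theta$ draws $\nu$ uniformly from $[q]$. It then draws $\phi\in\Phi$ with $\mathbb E[\phi_j\mid\nu]=\gamma v^j_\nu$ for all $j$, and takes a preimage $w$ of $(\nu,\phi)$. The reserves are as follows.

| Items | Reserve |
|---|---|
| Signal items in $T(w)$, and all code items | $\kappa$ |
| Other signal items | $\infty$ |
| $f_+$ | $h$ or $8h$, by an independent fair coin |
| $f_-$ | $8h$ |
| $o$ | $2h$ |

Under this rule, $\mathbb E\chi_j(w,v)=h\gamma\langle v,v^j\rangle/q$. By the distance of the code,
$$\mathbb E\chi_j(w,v^j)=h\gamma,\qquad\mathbb E\chi_j(w,v)\le h\gamma/2\quad\text{for }v\ne v^j. \tag{6}$$

#### A.4.2 Every equilibrium detects the perturbation

**Lemma A.1.** Suppose that, at context $c_\theta$, the profile $\pi$ has gap at most $\varepsilon$ for all types under $\rho_\theta$. Then under $\rho_0$, some type of bidder 2 has gap at least $3\varepsilon$ at $c_\theta$.

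*Proof.* Probabilities refer to $\rho_\theta$ unless stated otherwise.

**Step 1: Useless bids are small.** Call an item bid of bidder 1 *useless* if it is on $o$. Call an item bid of bidder 2 useless if it is on a signal item, a code item or $f_-$, or if it is on $f_+$ and is at least $8h$.

In each case, the marginal value of the item is at most half the bid. Withdrawing all useless bids therefore gains at least half of the amount paid on them. So each bidder pays at most $2\varepsilon$ on useless bids in expectation. A null type pays at most $\varepsilon$ in total, since it can abstain.

Let $U$ be the expected sum of one bidder's eligible useless bids. Independently of those bids and of the reserves, the rival is null with probability $1/2$. In that event, each such bid is either paid, or beaten by a bid at least as large that the null rival pays. Hence $U/2\le2\varepsilon+\varepsilon/2$, so $U\le5\varepsilon$. This has two consequences.

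First, bidder 1 places an eligible bid on $o$ with probability $O(\varepsilon)$. The same holds under $\rho_0$, because $\rho_0\le2\rho_\theta$.

Second, consider the *modified auction* in which the useless bids of bidder 2 are deleted. Let $Q_t$ and $\tilde Q_t$ be the interim payoffs of type $t$ in the actual and modified auctions. An eligible useless bid $\beta$ can take only one item from bidder 1. That item has weight at most $5\beta$ in every clause, and she would have paid at most $\beta$ for it. The lost value and the saved payment act in opposite directions, so for every bid vector $a$,
$$|Q_t(a)-\tilde Q_t(a)|\le25\varepsilon. \tag{7}$$

**Step 2: Bidder 1 buys the intended flag.** Fix $t=(j,\ell,\sigma)$ and work in the modified auction. The *intended flag* of $t$ is the one with sign $\mathrm{sgn}_t(v^j)=\sigma\theta_{j\ell}$. Say that a bid on a flag is *high* if it is at least $8h$. A high bid always wins the flag. Any other bid loses it whenever its reserve is $8h$.

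Consider the bid vector with $\kappa$ on all signal items, $\kappa$ on $T'(v^j)$, and $8h$ on the intended flag. Its total is $7/16$, so it is feasible. By the clause $(w,v^j)$ and (6), it earns at least
$$u^\star=\tfrac12-8h+h\gamma.$$

Now take any bid vector $a$. The set $X$ of code items that it wins is deterministic. Let $v\in\mathcal W$ minimize $|X\triangle T'(v)|$. Distinct sets $T'(\cdot)$ differ in at least $q/2$ items, so $|X\triangle T'(v')|\ge q/4$ for every $v'\ne v$. Note that $\kappa q=1/8$ and $\kappa q/4=4h$.

For any clause $(w',v')$, the weight minus the payment on code items is at most
$$2\kappa|X\cap T'(v')|-\kappa|X|=\kappa\big(q-|X\triangle T'(v')|\big)\le\tfrac18-4h\,\mathbf 1\{v'\ne v\}.$$
The signal items she wins form a subset of $T(w)$. On them, the weight minus the payment is at most
$$\kappa|T(w)\cap T(w')|\le\tfrac18-4h\,\mathbf 1\{w'\ne w\}.$$

Define a penalty $\Lambda$ that equals $0$ if she wins $f_{\mathrm{sgn}_t(v)}$, equals $2h$ if she wins only the other flag, and equals $24h$ if she wins neither. We claim that her realized payoff is at most
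$$\tfrac12+\chi_j(w,v)-\Lambda-(\text{payments for flags}). \tag{8}$$
To verify this, consider the payoff under each clause before flag payments.

- A clause whose flag she does not win gives at most $\frac14\le\frac12+\chi_j(w,v)-24h$.
- If she wins the flag of the clause $(w,v)$, then $\Lambda=0$, and this clause gives at most $\frac12+\chi_j(w,v)$.
- If she wins the flag of any other clause, then $\Lambda\le2h$, and that clause gives at most $\frac12-3h\le\frac12+\chi_j(w,v)-2h$.

This proves (8). Let $C(a)$ be the expectation of $\Lambda$ plus the flag payments. There are four cases.

- If neither flag bid is high, she wins no flag with probability at least $1/2$, so $C(a)\ge12h$.
- If both are high, $C(a)\ge16h$.
- If only the bid on $f_{-\mathrm{sgn}_t(v)}$ is high, she misses $f_{\mathrm{sgn}_t(v)}$ with probability at least $1/2$, so $C(a)\ge9h$.
- If only the bid on $f_{\mathrm{sgn}_t(v)}$ is high, $C(a)\ge8h+h\Pr[\text{she wins the other flag}]$.

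By (8),
$$u^\star-\tilde Q_t(a)\ge\big(h\gamma-\mathbb E\chi_j(w,v)\big)+\big(C(a)-8h\big),$$
and both terms on the right are nonnegative.

Call $a$ *proper* if $v=v^j$ and its only high flag bid is on the intended flag. An improper $a$ has $u^\star-\tilde Q_t(a)\ge h\gamma/2$. A proper $a$ has $u^\star-\tilde Q_t(a)\ge h\Pr[\text{she wins the unintended flag}]$.

The gap assumption and (7) give $\mathbb E_{a\sim\pi_1}[u^\star-\tilde Q_t(a)]\le51\varepsilon$. Since $\varepsilon\le\gamma/\Gamma$, type $t$ bids improperly with probability $O(1/\Gamma)$, and wins the unintended flag with probability $O(1/\Gamma)$. The latter bound also holds in the actual auction, where she wins a subset of the same items.

**Step 3: The availability of $f_+$ depends on the prior.** Call a non-null type of bidder 1 *positive* or *negative* according to its intended flag. There are $d$ types of each kind. By Step 2, a positive type bids high on $f_+$ with probability $1-O(1/\Gamma)$.

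Let $\omega$ be the average, over negative types, of the probability of bidding at least $h$ on $f_+$. Consider the event that bidder 1 is negative and makes such a bid, bidder 2 is null, and the reserve of $f_+$ is $h$. The negative types are equally likely and have total mass $(1-\gamma)/4\ge1/8$. The event therefore has probability at least $\omega/32$.

On this event, either a negative type wins $f_+$ or the null bidder 2 pays at least $h$. Hence $\omega/32\le O(1/\Gamma)+\varepsilon/h$, which gives $\omega=O(1/\Gamma)$.

Choose $\Gamma$ large enough that $\omega\le1/4$ and that each positive type bids high on $f_+$ with probability at least $3/4$. For $\vartheta\in\{0,\theta\}$, let $F_\vartheta(\beta)$ be the probability under $\rho_\vartheta$ that bidder 1 abstains on $f_+$ or bids less than $\beta$ on it. Passing from $\rho_\theta$ to $\rho_0$ moves mass $\gamma/4$ uniformly from the positive types to the negative types. So for $h\le\beta<8h$,
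$$F_\theta(\beta)\ge\frac18\cdot\frac34\ge\frac1{16},\qquad F_0(\beta)-F_\theta(\beta)\ge\frac\gamma4\Big(\frac34-\frac14\Big)=\frac\gamma8. \tag{9}$$

**Step 4: One type of bidder 2 changes his choice.** Let $B_\vartheta(\tau)$ be the best interim payoff of type $\tau$ under $\rho_\vartheta$ among bid vectors that are eligible on $o$. Let $N_\vartheta(\tau)$ be the best payoff among the remaining bid vectors.

By Step 1, an eligible bid on $o$ wins with probability $1-O(\varepsilon)$. It then costs at least $2h$, and bidding $2h$ on $o$ alone is feasible. Hence
$$|B_\vartheta(\tau)-(\tau-2h)|=O(\varepsilon). \tag{10}$$
Without $o$, only $f_+$ has value. A bid below $h$ never wins it, and a high bid exceeds $\tau$. Therefore
$$N_\vartheta(\tau)=\max_{\beta}\ \tfrac12(\tau-\beta)F_\vartheta(\beta),$$
where $\beta$ ranges over the multiples of $1/K$ in $[h,8h)$. We use this formula for all real $\tau\in[2h,4h]$.

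Taking $\beta=h$ and using (9) gives $N_\theta(\tau)\ge h/32$. Inequality (9) also implies $F_0\ge(1+\gamma/8)F_\theta$, so
$$N_0(\tau)\ge N_\theta(\tau)+h\gamma/256. \tag{11}$$

The function $N_\theta(\tau)-(\tau-2h)$ is $1$-Lipschitz. It is positive at $\tau=2h$ and at most $-h/2$ at $\tau=4h$. Thus it is within $\varepsilon$ of $-h\gamma/512$ at some type $\tau$. For this type, (10) and (11) give
$$B_\theta(\tau)-N_\theta(\tau)\ge\frac{h\gamma}{512}-O(\varepsilon),\qquad N_0(\tau)-B_0(\tau)\ge\frac{h\gamma}{512}-O(\varepsilon).$$
For large $\Gamma$, both differences are at least $4\varepsilon$.

The gap of this type under $\rho_\theta$ is at most $\varepsilon$, so his policy is eligible on $o$ with probability at least $3/4$. His gap under $\rho_0$ is then at least $\frac34\cdot4\varepsilon=3\varepsilon$. ∎

#### A.4.3 From equilibria to estimation

Draw $\theta$ uniformly and run the learner on $n$ samples from $\rho_\theta$. Given its output $\pi$, search in a fixed order over the finitely many contexts $c_{\theta'}$, types of bidder 2, and bid vectors. Stop at the first deviation that gains at least $3\varepsilon$ under $\rho_0$. The search does not use $\theta$.

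Let $\psi(t)\in[-2,2]$ be the expected gain of this deviation when bidder 1 has type $t$. Define
$$\xi_{j\ell}=\tfrac14\big(\psi(j,\ell,-1)-\psi(j,\ell,+1)\big)\in[-1,1].$$
If the search finds no deviation, set $\xi=0$.

Suppose that the learner succeeds. By Lemma A.1, the search finds a deviation. The learner's guarantee covers every context, so this deviation gains at most $\varepsilon$ under $\rho_\theta$. Hence
$$2\varepsilon\le\mathbb E_{\rho_0}\psi-\mathbb E_{\rho_\theta}\psi=\frac\gamma d\langle\theta,\xi\rangle.$$
Since $\gamma<2\Gamma\varepsilon$, the event $E=\{\langle\theta,\xi\rangle\ge d/\Gamma\}$ occurs. Thus $\mathbb P(E)\ge1/2$, where $\mathbb P$ is the joint law of $\theta$, the data and the learner's randomness.

Let $\mathbb P_0$ be the corresponding law when the data come from $\rho_0$. Under $\mathbb P_0$, the vector $\xi$ is independent of $\theta$, so Hoeffding's inequality gives $\mathbb P_0(E)\le\exp(-d/(2\Gamma^2))$. Moreover,
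$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=n\,\mathbb E_\theta\mathrm{KL}(\rho_\theta\|\rho_0)\le n\,\mathbb E_\theta\chi^2(\rho_\theta\|\rho_0)=\frac{n\gamma^2}2.$$
The data-processing inequality for the indicator of $E$, together with $d\ge8\Gamma^2$, yields
$$\frac{n\gamma^2}{2}\ \ge\ \mathbb P(E)\log\frac1{\mathbb P_0(E)}-\log2\ \ge\ \frac d{4\Gamma^2}-\log2\ \ge\ \frac d{8\Gamma^2}.$$
Therefore $n\ge d/(16\Gamma^4\varepsilon^2)$. Substituting (5), and decreasing $c_0$ if necessary, proves the theorem. ∎
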